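\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\Sy{\mathbb{S}}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\oz{\bar{z}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\sub{\partial}
\def\d{{\rm d}}
\def\dist{{\rm dist}}
\def\prox{{\rm prox}}
\DeclareMathOperator*{\mini}{minimize\;}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\Large\bf Stabilized SQP Method for Nonlinear Semidefinite Programs under Second-Order Sufficiency: Local Convergence and a Sharp Threshold for the Superlinear Rate}
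\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace*{0.05in}

{\small\noindent{\bf Abstract.}
We study the stabilized sequential quadratic programming method for nonlinear semidefinite programs and for a wider class of composite problems. The data have locally Lipschitz second derivatives, and for semidefinite programs the only other assumption is the second-order sufficient condition at one KKT pair. The method starts near this pair and takes a nearest solution of each subproblem. With the customary choice of the KKT residual as the stabilization parameter, we prove that the primal-dual sequence always converges. If the multiplier set has a H\"older error bound of order $1/p$ with $p<3$, the convergence is R-superlinear. This threshold is sharp. We give a strongly convex program with two $2\times2$ blocks, a Slater point, a unique multiplier and $p=3$, on which the convergence is only linear from an open set of starting points that accumulates at the solution. Thus the superlinear convergence theorem known for nonlinear programs and piecewise linear-quadratic composite problems is false for semidefinite programs. No power of the residual restores it. A parameter computed from the previous step, however, gives R-superlinear convergence of order at least $2p/(2p-1)$ for every $p$, without knowledge of $p$.}

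\section{Introduction}\label{sec:intro}

The subject of this paper is the local convergence of the stabilized sequential quadratic programming (sSQP) method for the composite problem
\begin{equation}\label{comp}
\mini_{x\in\R^n}\ \ph(x)+g(\Phi(x)).
\end{equation}
Throughout, $\ph:\R^n\to\R$ and $\Phi:\R^n\to\R^m$ have locally Lipschitz second derivatives, and the modeling function $g:\R^m\to(-\infty,\infty]$ is proper, lower semicontinuous and convex. Our main example is the nonlinear semidefinite program (NSDP), where $g$ is the indicator function of a product of cones of negative semidefinite matrices and a zero subspace.

Let $L(x,y)=\ph(x)+\la y,\Phi(x)\ra$. The KKT system of \eqref{comp} and its residual are
\begin{gather}
\nabla_xL(x,y)=0,\qquad y\in\sub g(\Phi(x)),\label{kkt}\\
r(x,y):=\|\nabla_xL(x,y)\|+\|\Phi(x)-\prox_g(\Phi(x)+y)\|.\label{res}
\end{gather}
Given an iterate $(x^k,y^k)$ and a stabilization parameter $\sigma_k>0$, the sSQP method obtains the next iterate from the system
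\begin{equation}\label{ssqp}
\begin{cases}
0=\nabla\ph(x^k)+\nabla^2_{xx}L(x^k,y^k)(x-x^k)+\nabla\Phi(x^k)^*y,\\
y\in\sub g\big(\Phi(x^k)+\nabla\Phi(x^k)(x-x^k)-\sigma_k(y-y^k)\big).
\end{cases}
\end{equation}
The customary parameter is given by the \emph{residual rule} $\sigma_k=r(x^k,y^k)$.

Wright \cite{w98} proposed the method for nonlinear programs (NLPs) with nonunique Lagrange multipliers. His assumptions were weakened by Hager \cite{ha99} and Fischer \cite{fi02}. Fern\'andez and Solodov \cite{fs10} then proved local superlinear convergence under the second-order sufficient condition (SOSC) at a single multiplier, with no constraint qualification; see \cite{is12,wwh} for later work. Hang and Sarabi \cite{hs26} recently extended this theorem to \eqref{comp} with a convex piecewise linear-quadratic (CPLQ) function $g$. Their proof uses the reduction lemma for CPLQ functions, and they ask how to do without it for problems such as NSDPs.

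Much less is known for NSDPs. Yamakawa and Okuno \cite{yo22} developed a globally convergent stabilized method. Yamakawa \cite{ya22} proved fast local convergence under the SOSC and the strict Robinson constraint qualification, and left the degenerate case open. The Newton-type methods in \cite{fdl,bdfl} use weakened regularity conditions, which still include a constraint qualification. The local analysis of the augmented Lagrangian method in \cite{hs23} allows nonunique multipliers but requires a calmness property of the multiplier mapping. The common difficulty is the estimate
\begin{equation}\label{lipeb}
\|x-\ox\|+\dist(y,\Lambda)\le C\,r(x,y),
\end{equation}
where $\Lambda$ is the multiplier set at the solution $\ox$. It follows from the SOSC when $g$ is CPLQ, but not for NSDPs. What remains true for NSDPs is a H\"older error bound of some order $1/p$ for the linear matrix inequality that defines $\Lambda$; see \cite{st00} and \eqref{hp} below. H\"older error bounds are known to give superlinear rates for proximal point and proximal Newton methods \cite{lu84,lw26}. Here, however, the KKT mapping is not monotone and $p$ can be arbitrarily large.

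We answer the question of \cite{hs26} with four results. The positive ones hold, in particular, for every NSDP that satisfies the SOSC at one multiplier. They concern starting points near that KKT pair, with a nearest solution of \eqref{ssqp} selected at each step.
\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt]
\item With the residual rule, the subproblems are solvable and the primal-dual sequence converges, whatever the value of $p$ (Theorem~\ref{thm:conv}).
\item The convergence is R-superlinear if $p<3$, and Q-quadratic if $p=1$ (Theorem~\ref{thm:rate}).
\item The condition $p<3$ is sharp. For $p=3$ the convergence can be only linear from an open set of starting points (Theorem~\ref{thm:linear}), and for $p=4$ it can be sublinear. Moreover, no rule $\sigma_k=\chi\,r(x^k,y^k)^\theta$ with $\chi,\theta>0$ is locally superlinearly convergent on all NSDPs that satisfy the SOSC (Theorem~\ref{thm:power}).
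\item The \emph{step rule}
\begin{equation}\label{steprule}
\sigma_0=r(x^0,y^0),\qquad \sigma_{k+1}=\sigma_k\|y^{k+1}-y^k\|+\|x^{k+1}-x^k\|^2
\end{equation}
gives primal-dual convergence of R-order at least $2p/(2p-1)$ for every $p$ (Theorem~\ref{thm:step}). The subproblem is unchanged.
\end{enumerate}

The number $3$ has an informal explanation. In the most degenerate direction, a dual error $t$ corresponds to a primal error $t^p$, and the dual objective has curvature of order $t^{2p-2}$. The residual after a step contains the product of the primal and dual steps, which is of order $t^{p+1}$. Stabilization is negligible compared with the curvature only if $p+1>2p-2$. The rule \eqref{steprule} leaves this product out.

Since \eqref{lipeb} fails, we cannot use Fischer's framework \cite{fi02}, on which \cite{fs10,hs26} rely. We use instead a Fej\'er-type inequality that holds with respect to approximate multipliers as well as exact ones. Earlier iterates can then serve as comparison points, and a combinatorial argument shows that the error never grows by more than a fixed factor, over any number of steps.

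Section~\ref{sec:pre} states the two properties of $g$ that replace the reduction lemma. Section~\ref{sec:solv} proves the solvability of the subproblems and the estimates for one step. Section~\ref{sec:conv} contains the convergence theorems, and Section~\ref{sec:fail} the counterexamples.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

All spaces, including products, carry Euclidean norms. Symmetric matrices carry the Frobenius inner product, and $\Sy^q_+$ and $\Sy^q_-$ are the positive and negative semidefinite cones. We write $\B_\ve(w)$ for a closed ball, $P_\Omega$ for the projection onto a closed convex set $\Omega$, and $N_\Omega$ for its normal cone mapping. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. A sequence $w^k$ converges to $\hat w$ with \emph{R-order at least} $\omega>1$ if $\|w^k-\hat w\|\le Cq^{\omega^k}$ for some $q\in(0,1)$. Such convergence is R-superlinear.

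Fix a solution $(\ox,\oy)$ of \eqref{kkt} and put
\[
\oz:=\Phi(\ox),\quad J:=\nabla\Phi(\ox),\quad H:=\nabla^2_{xx}L(\ox,\oy),\quad
\Lambda:=\{y\in\sub g(\oz)\mid\nabla_xL(\ox,y)=0\}.
\]
The second subderivative of $g$ is
\[
\d^2g(\oz,\oy)(w)=\liminf_{\tau\searrow0,\ w'\to w}\frac{g(\oz+\tau w')-g(\oz)-\tau\la\oy,w'\ra}{\tau^2/2},
\]
and the SOSC at $(\ox,\oy)$ reads
\begin{equation}\label{sosc}
\la Hu,u\ra+\d^2g(\oz,\oy)(Ju)>0\quad\text{for all }u\ne0.
\end{equation}
For CPLQ functions this is the condition used in \cite{hs26}. For NSDPs it is the usual condition on the critical cone, including the curvature term of the semidefinite cone; see \cite{bs00,mms21}.

\subsection{Variational Properties of the Modeling Function}

We use the following two properties of $g$.
\begin{enumerate}[label={\rm(G\arabic*)},itemsep=1pt]
\item $\dist(y,\sub g(\oz))\le C\|z-\oz\|$ for all $(z,y)$ near $(\oz,\oy)$ with $y\in\sub g(z)$.
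\item If $\tau_j\searrow0$, $w_j\to w$, $y_j\in\sub g(\oz+\tau_jw_j)$, $\nu_j\in\sub g(\oz)$ and $y_j,\nu_j\to\oy$, then
\[
\liminf_{j\to\infty}\ \tau_j^{-1}\la y_j-\nu_j,w_j\ra\ge\d^2g(\oz,\oy)(w).
\]
\end{enumerate}
Property (G2) isolates an inequality that appears in the error bound analysis of \cite[Section~3]{hs26}. Its role is similar to that of the semi-stability condition in \cite{hs23}. The class in part (b) below is a subclass of Shapiro's decomposable functions \cite{sh03}.

\begin{Proposition}\label{prop:G}
Properties {\rm(G1)} and {\rm(G2)} hold in each of the following cases.
\begin{enumerate}[label={\rm(\alph*)},noitemsep]
\item $g$ is CPLQ.
\item $g(z)=g(\oz)+g_0(\Xi(z))$ near $\oz$, where $g_0$ is proper, lower semicontinuous and sublinear, $\Xi$ is of class $\mathcal C^2$, $\Xi(\oz)=0$, and $\nabla\Xi(\oz)$ is surjective.
\end{enumerate}
\end{Proposition}

\begin{proof}
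For sequences as in (G2), write $z_j=\oz+\tau_jw_j$.

(a) The mapping $\sub g$ is polyhedral, so (G1) follows from \cite{ro81}. The reduction lemma \cite[Theorem~2.3]{sa22}, as recalled in \cite[Section~2.2]{hs26}, gives $y_j-\oy\in\sub\big(\frac12\d^2g(\oz,\oy)\big)(z_j-\oz)$ for large $j$. By homogeneity of degree two, $\la y_j-\oy,z_j-\oz\ra=\d^2g(\oz,\oy)(z_j-\oz)$. The domain of $\d^2g(\oz,\oy)$ is $N_{\sub g(\oz)}(\oy)$, so $\la\nu_j-\oy,z_j-\oz\ra\le0$. Now (G2) follows from the lower semicontinuity of $\d^2g(\oz,\oy)$.

(b) Near $\oz$ we have $\sub g(z)=\nabla\Xi(z)^*\sub g_0(\Xi(z))$ by \cite[Exercise~10.7]{rw}, and
\[
\sub g_0(\zeta)=\{\mu\in\sub g_0(0)\mid\la\mu,\zeta\ra=g_0(\zeta)\}.
\]
The operators $\nabla\Xi(z)^*$ are uniformly injective. If $y=\nabla\Xi(z)^*\mu\in\sub g(z)$ is near $\oy$, then $\mu$ is bounded and $\nabla\Xi(\oz)^*\mu\in\sub g(\oz)$. This gives (G1).

Write $y_j=\nabla\Xi(z_j)^*\mu_j$, $\nu_j=\nabla\Xi(\oz)^*\mu_j'$ and $\oy=\nabla\Xi(\oz)^*\bar\mu$. Then $\mu_j,\mu_j'\to\bar\mu$. Put $Q:=\la\bar\mu,\nabla^2\Xi(\oz)(w,w)\ra$. Taylor expansions of $\Xi$ at $z_j$ and at $\oz$ give
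\[
\la y_j-\nu_j,z_j-\oz\ra=\la\mu_j-\mu_j',\Xi(z_j)\ra+\tau_j^2Q+o(\tau_j^2)\ge\tau_j^2Q+o(\tau_j^2).
\]
It remains to show that $\d^2g(\oz,\oy)(w)\le Q$. Let $\zeta=\nabla\Xi(\oz)w$. Dividing $g_0(\Xi(z_j))=\la\mu_j,\Xi(z_j)\ra$ by $\tau_j$ and passing to the limit yields $g_0(\zeta)\le\la\bar\mu,\zeta\ra$. By surjectivity there are points $z(\tau)=\oz+\tau w+o(\tau)$ with $\Xi(z(\tau))=\tau\zeta$. They satisfy
\[
g(z(\tau))-g(\oz)-\la\oy,z(\tau)-\oz\ra\le\big\la\bar\mu,\Xi(z(\tau))-\nabla\Xi(\oz)(z(\tau)-\oz)\big\ra=\tfrac12\tau^2Q+o(\tau^2),
\]
as required.
\end{proof}

Case (b) includes the indicator function of every $\mathcal C^2$-cone reducible set. Semidefinite cones, second-order cones, polyhedra and their products are such sets; see \cite[Section~3.4.4]{bs00}.

\subsection{H\"older Error Bounds for the Multiplier Set}

Define
\[
s(y):=\|\nabla_xL(\ox,y)\|+\dist(y,\sub g(\oz)),\qquad d(y):=\dist(y,\Lambda).
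\]
Both functions are Lipschitz continuous and vanish exactly on $\Lambda$. We call $p\ge1$ a \emph{multiplier exponent} if
\begin{equation}\label{hp}
d(y)\le C\,s(y)^{1/p}\quad\text{for all }y\text{ near }\oy.
\end{equation}
This condition involves $\ph$ and $\Phi$ only through $\oz$, $\nabla\ph(\ox)$ and $J$.

\begin{Assumption}\label{ass}
The SOSC \eqref{sosc} holds, $g$ satisfies (G1) and (G2), and $p$ is a multiplier exponent.
\end{Assumption}

\begin{Corollary}\label{cor:nsdp}
For NSDPs, nonlinear second-order cone programs and CPLQ composite problems, the SOSC implies Assumption~{\rm\ref{ass}} for some $p$.
\end{Corollary}

\begin{proof}
Proposition~\ref{prop:G} gives (G1) and (G2). The set $\sub g(\oz)$ is semialgebraic, and hence so are $s$ and $d$. The {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{bcr} gives \eqref{hp}.
\end{proof}

For CPLQ functions, Hoffman's lemma gives $p=1$. For an NSDP whose constraint matrix has nullity $q$ at $\ox$, eliminating the equality multipliers turns $\Lambda$ into an affine section of $\Sy^q_+$. Sturm's theorem \cite{st00} then gives $p=2^\ell$, where $\ell$ is the singularity degree of this section. In particular, $p=1$ if some multiplier is strictly complementary, and $p=2$ if some multiplier has rank $q-1$.

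\section{Solvability of Subproblems under SOSC}\label{sec:solv}

Assumption~\ref{ass} is in force in this section and the next. We measure the error of a pair $(x,y)$ by
\[
e:=\|x-\ox\|\qquad\text{and}\qquad\lambda:=e+s(y).
\]
The next inequality is our substitute for \eqref{lipeb}. It is important that the vector $\nu$ in it need not be a multiplier.

\begin{Proposition}\label{prop:key}
Let $(x,z,y,\nu)$ be sufficiently close to $(\ox,\oz,\oy,\oy)$, with $y\in\sub g(z)$. Put $\alpha:=\nabla_xL(x,y)$ and $\beta:=\Phi(x)-z$. Then
\begin{align}
ce^2+\la y-\nu,\beta\ra&\le\la\alpha,x-\ox\ra+C\big(\|\beta\|^2+s(\nu)^2\big),\label{K1}\\
s(y)&\le C\big(e+\|\alpha\|+\|\beta\|\big),\label{K2}\\
\lambda^2&\le C\big(\|\alpha\|^2+\|\beta\|^2+\|\beta\|\,d(y)\big).\label{K3}
\end{align}
\end{Proposition}

\begin{proof}
We first claim that there are $c,\rho>0$ such that
\begin{equation}\label{M}
\la Hu,u\ra+\la y-\nu',z-\oz\ra+\rho\|z-\oz-Ju\|^2\ge3c\|u\|^2
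\end{equation}
whenever $(u,z,y,\nu')$ is near $(0,\oz,\oy,\oy)$, $y\in\sub g(z)$ and $\nu'\in\sub g(\oz)$. Otherwise there is a sequence of such points, converging to $(0,\oz,\oy,\oy)$, with
\[
\la Hu_j,u_j\ra+\la y_j-\nu_j,z_j-\oz\ra+j\|z_j-\oz-Ju_j\|^2<\|u_j\|^2/j.
\]
The middle term is nonnegative by monotonicity of $\sub g$, so $\tau_j:=\|u_j\|>0$. Along a subsequence, $u_j/\tau_j\to u\ne0$ and $(z_j-\oz)/\tau_j\to Ju$. Dividing by $\tau_j^2$ and using (G2) contradicts \eqref{sosc}.

Now take $u=x-\ox$ and $\nu'=P_{\sub g(\oz)}(\nu)$. Then $\|\nu-\nu'\|\le s(\nu)$ and $\|\nabla_xL(\ox,\nu')\|\le Cs(\nu)$. As $(x,y)\to(\ox,\oy)$,
\[
\alpha=\nabla_xL(\ox,\nu')+J^*(y-\nu')+Hu+o(e),\qquad Ju=z-\oz+\beta+O(e^2).
\]
Taking the inner product of the first relation with $u$ and applying \eqref{M}, we get
\[
\la\alpha,u\ra\ge3ce^2-o(e^2)-2\rho\|\beta\|^2+\la y-\nu,\beta\ra-Cs(\nu)\big(e+\|\beta\|\big).
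\]
Young's inequality gives \eqref{K1}. Estimate \eqref{K2} follows from $\|\nabla_xL(\ox,y)\|\le\|\alpha\|+Ce$, property (G1), and $\|z-\oz\|\le Ce+\|\beta\|$. For \eqref{K3}, take $\nu=P_\Lambda(y)$ in \eqref{K1} and use \eqref{K2}.
\end{proof}

\begin{Corollary}\label{cor:res}
For all $(x,y)$ near $(\ox,\oy)$, the residual $r=r(x,y)$ satisfies
\begin{equation}\label{resb}
e^2\le Cr\,\big(d(y)+r\big)\qquad\text{and}\qquad r\le C\lambda.
\end{equation}
\end{Corollary}

\begin{proof}
Let $z=\prox_g(\Phi(x)+y)$ and $\beta=\Phi(x)-z$. Then $y+\beta\in\sub g(z)$ and $\|\beta\|\le r$. The first estimate follows from \eqref{K3} at $(x,z,y+\beta)$. For the second, note that $r$ is locally Lipschitz and that $r(\ox,y')=\|\nabla_xL(\ox,y')\|\le Cs(y)$ for $y'=P_{\sub g(\oz)}(y)$.
\end{proof}

We turn to a single step. Let $(x^+,y^+)$ solve \eqref{ssqp} with the current pair $(x,y)$ and the parameter $\sigma>0$. A subscript $+$ marks quantities at the new pair. Put
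\[
\xi:=x^+-x,\quad\eta:=y^+-y,\quad z^+:=\Phi(x)+\nabla\Phi(x)\xi-\sigma\eta,\quad\delta:=d(y)+\frac{e^2}{\sigma}.
\]
Then $y^+\in\sub g(z^+)$. By Taylor's formula, $\alpha_+=\nabla_xL(x^+,y^+)$ and $\beta_+=\Phi(x^+)-z^+$ satisfy, on bounded sets,
\begin{equation}\label{taylor}
\|\alpha_+\|\le C\|\xi\|\big(\|\xi\|+\|\eta\|\big),\qquad\|\beta_+-\sigma\eta\|\le C\|\xi\|^2.
\end{equation}
Since $I-\prox_g$ is nonexpansive, we also have, for any triple $(x,z,y)$,
\begin{equation}\label{rab}
y\in\sub g(z)\ \Longrightarrow\ \|\Phi(x)-\prox_g(\Phi(x)+y)\|\le\|\Phi(x)-z\|.
\end{equation}

\begin{Proposition}\label{prop:step}
There is $\ve_1\in(0,1/2]$ with the following property. If $(x,y)$ and $(x^+,y^+)$ lie in $\B_{\ve_1}(\ox,\oy)$ and $0<\sigma\le\ve_1$, then for every $\nu\in\B_{\ve_1}(\oy)$,
\begin{equation}\label{F}
c\lambda_+^2+\sigma\la y^+-\nu,\eta\ra\le C\Big[s(\nu)^2+\sigma^2\|\eta\|^2+e^2\big(\|y^+-\nu\|+\|\eta\|^2+e^2\big)\Big]
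\end{equation}
and
\begin{multline}\label{F2}
c\lambda_+^2+\sigma\big(\|y^+-\nu\|^2-\|y-\nu\|^2+\tfrac12\|\eta\|^2\big)\\
\le C\Big[s(\nu)^2+e^2\big(\|y^+-\nu\|+\|\eta\|^2+e^2\big)\Big].
\end{multline}
Moreover,
\begin{gather}
\|\eta\|\le C\delta,\qquad\lambda_+\le C\sqrt\sigma\,\delta,\qquad\lambda_+\le C\lambda,\label{S}\\
\lambda_+\le C\big[(\sigma\delta)^{p/(2p-1)}+e\,\delta\big].\label{Rate}
\end{gather}
\end{Proposition}

\begin{proof}
Apply \eqref{K1} and \eqref{K2} at $(x^+,z^+,y^+)$, insert \eqref{taylor}, and use Young's inequality for $\la\alpha_+,x^+-\ox\ra$. This gives \eqref{F} with $\|\xi\|$ in place of $e$. We have $\|\xi\|\le e+\lambda_+$. For small $\ve_1$, the resulting terms with $\lambda_+$ on the right are absorbed on the left, which proves \eqref{F}. Estimate \eqref{F2} follows, for small $\ve_1$, from the identity
\begin{equation}\label{three}
2\la y^+-\nu,\eta\ra=\|y^+-\nu\|^2-\|y-\nu\|^2+\|\eta\|^2.
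\end{equation}

Take $\nu=P_\Lambda(y)$ in \eqref{F2} and divide by $\sigma$. Since $\|y^+-\nu\|\le\delta+\|\eta\|$, $\|\eta\|\le1$ and $e^2\le\sigma\delta$, we obtain
\[
c\lambda_+^2/\sigma+\tfrac12\|\eta\|^2\le\delta^2+C\delta\big(\delta+\|\eta\|\big).
\]
This gives the first two estimates in \eqref{S}. The third follows from \eqref{F2} with $\nu=y$.

Finally, take $\nu=P_\Lambda(y^+)$ in \eqref{F}. By \eqref{S} and \eqref{hp},
\[
\lambda_+^2\le C\big[\sigma\delta\,\lambda_+^{1/p}+(\sigma\delta)^2+(e\delta)^2\big].
\]
Since $\sigma\delta\le1$ and $p/(2p-1)\le1$, this implies \eqref{Rate}.
\end{proof}

We next show that a solution to which these estimates apply exists.

\begin{Theorem}\label{thm:exist}
There is $\ve_2\in(0,\ve_1/3]$ with the following property. If $(x,y)\in\B_{\ve_2}(\ox,\oy)$, $0<\sigma\le\ve_2$ and $e^2/\sigma\le\ve_2$, then the subproblem \eqref{ssqp} at $(x,y)$ is solvable, and every solution nearest to $(x,y)$ lies in $\B_{\ve_1}(\ox,\oy)$.
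\end{Theorem}

\begin{proof}
The solution set is closed, so it suffices to find one solution in $\B_{\ve_1/3}(\ox,\oy)$. Let $\varrho>0$ be small, let $\Omega:=\B_{\varrho^2}(\ox)\times\B_\varrho(\oy)\subset\B_{\ve_1/3}(\ox,\oy)$, and let $\ve_2\le\varrho^2$. The constants below do not depend on $\varrho$. Define $f(x',y')=g^*(y')$ on $\Omega$ and $f=\infty$ elsewhere, where $g^*$ is the conjugate of $g$. Put
\[
\mathcal A(x',y'):=\big(\nabla_xL(x,y')+\nabla^2_{xx}L(x,y)(x'-x),\ \sigma(y'-y)-\Phi(x)-\nabla\Phi(x)(x'-x)\big).
\]
By Brouwer's theorem, $\prox_f\circ(I-\mathcal A)$ has a fixed point $(x^+,y^+)\in\Omega$. The sum rule applies to $f$ because $g^*(\oy)$ is finite. Hence, with $w:=y^+-\oy$, there are $\tau_1,\tau_2\ge0$ and $z$ such that $y^+\in\sub g(z)$ and
\[
\nabla_xL(x,y^+)+\nabla^2_{xx}L(x,y)\xi=-\tau_1(x^+-\ox),\qquad
\Phi(x)+\nabla\Phi(x)\xi-\sigma\eta-z=\tau_2w.
\]
Here $\tau_1=0$ unless $e_+=\varrho^2$, and $\tau_2=0$ unless $\|w\|=\varrho$.

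Monotonicity gives $\la z-\oz,w\ra\ge0$, so $\tau_2\|w\|^2\le C\varrho^2\|w\|$. Thus $\tau_2\le C\varrho$ and $\|z-\oz\|\le C\varrho^2$. We may therefore apply \eqref{K1} at $(x^+,z,y^+)$ with $\nu=\oy$, where
\[
\alpha=-\tau_1(x^+-\ox)+O(\varrho\|\xi\|),\qquad\beta=\sigma\eta+\tau_2w+O(\|\xi\|^2).
\]
The result is
\[
ce_+^2+\sigma\la w,\eta\ra+\tau_2\|w\|^2\le C\big[\varrho(e^2+e_+^2)+\sigma^2\|\eta\|^2+\tau_2^2\|w\|^2\big].
\]
For small $\varrho$, this and \eqref{three} give $ce_+^2+\sigma\|w\|^2\le\sigma\|y-\oy\|^2+e^2$. Fix such a $\varrho$. If $\ve_2$ is small enough, then $e_+<\varrho^2$ and $\|w\|<\varrho$. So $\tau_1=\tau_2=0$, and $(x^+,y^+)$ solves the subproblem.
\end{proof}

\section{Convergence Results}\label{sec:conv}

\begin{Algorithm}[stabilized SQP]\label{alg}
Choose $(x^0,y^0)$. For $k=0,1,\dots$, stop if $r(x^k,y^k)=0$. Otherwise choose $\sigma_k>0$, and let $(x^{k+1},y^{k+1})$ be a solution of \eqref{ssqp} nearest to $(x^k,y^k)$.
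\end{Algorithm}

We select a nearest solution only to exclude remote ones; any solution in $\B_{\ve_1}(\ox,\oy)$ would serve equally well. If the algorithm stops near $(\ox,\oy)$, then $x^k=\ox$ and $y^k\in\Lambda$ by \eqref{resb}. In that case we regard the sequence as constant from then on. We write $e_k,\lambda_k,r_k,\delta_k,\xi_k,\eta_k$ for the quantities of Section~\ref{sec:solv} at step $k$.

\subsection{The Residual Rule}

Estimate \eqref{S} allows $\lambda_k$ to grow by a constant factor at each step. We show that these factors cannot accumulate. The counting argument in the next lemma is the classical one for coloring shift graphs; compare also \cite{es61}.

\begin{Lemma}\label{lem:comb}
If $q_0,\dots,q_N\in\R^m$ satisfy $\|q_l-q_i\|<\|q_j-q_i\|$ whenever $i<j<l$, then $N<2^{2^m}$.
\end{Lemma}

\begin{proof}
For $i<j$, choose a closed orthant $O_{ij}$ containing $q_j-q_i$. If $O_{ij}=O_{jl}$, then $\|q_l-q_i\|\ge\|q_j-q_i\|$, which is excluded. Let $\mathcal O_j:=\{O_{ij}\mid i<j\}$. For $j<l$ we have $O_{jl}\in\mathcal O_l\setminus\mathcal O_j$. Hence $\mathcal O_0,\dots,\mathcal O_N$ are distinct subsets of a set with $2^m$ elements.
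\end{proof}

\begin{Proposition}\label{prop:growth}
There are $\Gamma>1$ and $\ve_3\in(0,\ve_2]$ with the following property. Consider finitely many consecutive sSQP iterates in $\B_{\ve_3}(\ox,\oy)$, generated with arbitrary parameters $\sigma_k\in(0,\ve_2]$. Then
\begin{equation}\label{growth}
\lambda_j\le\Gamma\lambda_i\quad\text{whenever }i\le j.
\end{equation}
Call step $k$ \emph{slow} if $\lambda_{k+1}\ge\lambda_k/(2\Gamma)$, and \emph{fast} otherwise. Every slow step satisfies
\begin{equation}\label{fejer}
\|y^{k+1}-\nu\|^2+c\lambda_{k+1}^2/\sigma_k\le\|y^k-\nu\|^2\quad\text{for all }\nu\in\Lambda\cap\B_{\ve_3}(\oy).
\end{equation}
\end{Proposition}

\begin{proof}
By \eqref{F2} there are $c_1,C_1>0$, independent of $\ve_3$, such that
\[
2c_1\lambda_{k+1}^2+\sigma_k\big(\|y^{k+1}-\nu\|^2-\|y^k-\nu\|^2\big)\le C_1\big(s(\nu)^2+\ve_3\lambda_k^2\big)
\]
for all $\nu\in\B_{\ve_3}(\oy)$. Put $K:=\max\{2,\sqrt{C_1/c_1}\}$, $N:=2^{2^m}$ and $\Gamma:=K^N$. Choose $\ve_3$ with $4\Gamma^2C_1\ve_3\le c_1$. A slow step then satisfies
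\begin{equation}\label{slow}
\sigma_k\big(\|y^{k+1}-\nu\|^2-\|y^k-\nu\|^2\big)\le c_1\big(K^2s(\nu)^2-\lambda_{k+1}^2\big).
\end{equation}
This gives \eqref{fejer}. With $\nu=y^k$, it also gives $\lambda_{k+1}\le K\lambda_k$ for slow steps.

Suppose that \eqref{growth} fails. Take the smallest $j$ for which it fails, and take $i<j$ with $\lambda_i$ minimal. For $i\le k<j$ we have $\lambda_k\le\Gamma\lambda_i$ and $\lambda_{k+1}\ge\lambda_i$, so all these steps are slow. For $a=0,\dots,N$, let $k_a$ be the last index in $[i,j]$ with $\lambda_{k_a}\le K^a\lambda_i$. Since $\lambda_j>K^N\lambda_i$ and $\lambda_{k+1}\le K\lambda_k$, we have $k_0<k_1<\dots<k_N<j$.

If $a<b$ and $k_b\le k<j$, then
\[
\lambda_{k+1}>K^b\lambda_i\ge K\lambda_{k_a}\ge Ks(y^{k_a}).
\]
By \eqref{slow} with $\nu=y^{k_a}$, the distance $\|y^k-y^{k_a}\|$ is therefore strictly decreasing for $k_b\le k\le j$. The points $y^{k_0},\dots,y^{k_N}$ contradict Lemma~\ref{lem:comb}.
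\end{proof}

\begin{Theorem}[local convergence]\label{thm:conv}
Let Assumption~{\rm\ref{ass}} hold and let $\chi>0$. For every sufficiently small $\ve>0$ there is a neighborhood of $(\ox,\oy)$ with the following property. From any starting point in it, Algorithm~{\rm\ref{alg}} with any parameters satisfying
\[
\chi\,r(x^k,y^k)\le\sigma_k\le\ve_2
\]
is well defined, stays in $\B_\ve(\ox,\oy)$, and converges to $(\ox,\hat y)$ for some $\hat y\in\Lambda$. This applies to $\sigma_k=\chi r_k^\theta$ for $0<\theta\le1$, and in particular to the residual rule.
\end{Theorem}

\begin{proof}
Let $\ve\le\ve_3$ be small. By \eqref{resb} and \eqref{hp}, an iterate in $\B_\ve(\ox,\oy)$ satisfies
\begin{equation}\label{delta}
\delta_k\le C\big(d(y^k)+r_k\big)\le C\lambda_k^{1/p}.
\end{equation}
Suppose that the iterates with indices $0,\dots,k$ lie in $\B_{\ve/2}(\ox,\oy)$. Then $\lambda_k\le\Gamma\lambda_0$. If $\lambda_0$ is small, Theorem~\ref{thm:exist} shows that the next iterate exists, and \eqref{S} and \eqref{delta} place it in $\B_\ve(\ox,\oy)$. Hence Proposition~\ref{prop:growth} applies up to the index $k+1$.

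If $i<j$ and step $i$ is fast, then $\lambda_j\le\Gamma\lambda_{i+1}<\lambda_i/2$. Consequently
\begin{equation}\label{fastsum}
\sum_{i\le k,\ i\text{ fast}}\|\eta_i\|\le C(\Gamma\lambda_0)^{1/p}\sum_{l\ge0}2^{-l/p}\le C\lambda_0^{1/p}.
\end{equation}
By \eqref{fejer}, slow steps do not increase the distance to $\oy$. Therefore
\[
\|y^{k+1}-\oy\|\le\|y^0-\oy\|+C\lambda_0^{1/p},\qquad e_{k+1}\le\Gamma\lambda_0,
\]
with $C$ independent of $k$. If the starting point is close enough, the new iterate lies in $\B_{\ve/2}(\ox,\oy)$. This completes the induction.

If there are infinitely many fast steps, then $\lambda_k\to0$ by the halving property above. Otherwise, summing \eqref{fejer} with $\nu=\oy$ gives $\sum_k\lambda_{k+1}^2/\sigma_k<\infty$, and again $\lambda_k\to0$. So $x^k\to\ox$, and any cluster point $\hat y$ of $\{y^k\}$ belongs to $\Lambda\cap\B_{\ve_3}(\oy)$. By \eqref{fejer} and \eqref{fastsum}, the sequence $\|y^k-\hat y\|$ is nonincreasing up to summable errors. It therefore converges, and its limit is zero.
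\end{proof}

\begin{Theorem}[rate below the threshold]\label{thm:rate}
Let Assumption~{\rm\ref{ass}} hold with $p<3$, and let $\sigma_k=r(x^k,y^k)$. If $(x^0,y^0)$ is sufficiently close to $(\ox,\oy)$, then the iterates of Algorithm~{\rm\ref{alg}} converge with R-order at least
\[
\omega_p:=\frac{1+\sqrt{8p^2+4p-3}}{4p-2}>1.
\]
If $p=1$, the convergence is Q-quadratic.
\end{Theorem}

\begin{proof}
By Theorem~\ref{thm:conv}, the iterates converge to some $(\ox,\hat y)$ and $\lambda_k\to0$. From \eqref{resb}, \eqref{S} and \eqref{delta},
\begin{equation}\label{steps}
\sigma_k\le C\lambda_k,\qquad\|\xi_k\|\le C\lambda_k,\qquad\|\eta_k\|\le C\lambda_k^{1/p}.
\end{equation}
Hence \eqref{taylor} and \eqref{rab} give $\sigma_{k+1}=r_{k+1}\le C\lambda_k^{1+1/p}$. Inserting this and \eqref{delta} into \eqref{Rate}, we get
\[
\lambda_{k+1}\le C\max\Big\{\big(\lambda_{k-1}^{p+1}\lambda_k\big)^{1/(2p-1)},\ \lambda_k^{1+1/p}\Big\}.
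\]
Both expressions have total degree greater than one, because $p<3$. After multiplying the sequence $\{\lambda_k\}$ by a large constant, we may therefore assume that $C=1$.

The number $\omega=\omega_p$ is the positive root of $(2p-1)\omega^2=\omega+p+1$. Evaluating both sides at $1$ and at $1+1/p$ shows that $1<\omega\le1+1/p$. Choose $k_0$ with $\lambda_{k_0},\lambda_{k_0+1}\le\exp(-2)$. Induction gives $\lambda_{k_0+j}\le\exp(-\omega^j)$ for all $j\ge0$. Summing the steps in \eqref{steps} proves the asserted R-order.

If $p=1$, then \eqref{Rate}, \eqref{delta} and \eqref{steps} give $\lambda_{k+1}\le C\lambda_k^2$. Summing the steps gives $\|(x^k,y^k)-(\ox,\hat y)\|\le C\lambda_k$. The reverse estimate holds because $\lambda$ is a Lipschitz function that vanishes at the limit. The convergence is thus Q-quadratic.
\end{proof}

For example, the residual rule has R-order at least $(1+\sqrt{37})/6\approx1.18$ on every NSDP that satisfies the SOSC and whose multiplier set has singularity degree at most one.

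\subsection{The Step Rule}

\begin{Theorem}[superlinear convergence for every exponent]\label{thm:step}
Let Assumption~{\rm\ref{ass}} hold, and let $\sigma_k$ be given by \eqref{steprule}. If $(x^0,y^0)$ is sufficiently close to $(\ox,\oy)$, then Algorithm~{\rm\ref{alg}} is well defined and converges to $(\ox,\hat y)$ for some $\hat y\in\Lambda$, with R-order at least $2p/(2p-1)$. In particular, it is locally R-superlinearly convergent on every NSDP that satisfies the SOSC at $(\ox,\oy)$.
\end{Theorem}

\begin{proof}
A zero step occurs only at a KKT point, so the parameters are positive while the algorithm runs. Put $\gamma:=1/(2p-1)$ and $\tau_k:=\max\{\sigma_k^\gamma,\delta_k\}$. By \eqref{resb}, $\tau_0\to0$ as $(x^0,y^0)\to(\ox,\oy)$.

Suppose that $(x^k,y^k)\in\B_{\ve_2}(\ox,\oy)$ and $\tau_k\le\ve_2$. The next iterate exists by Theorem~\ref{thm:exist}. Since $e_k^2\le\sigma_k\delta_k$, estimate \eqref{S} gives
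\begin{equation}\label{sig}
\sigma_{k+1}\le\sigma_k\|\eta_k\|+2e_k^2+2e_{k+1}^2\le C\sigma_k\delta_k.
\end{equation}
By \eqref{taylor} and \eqref{steprule}, we have $\|\beta_+\|\le C\sigma_{k+1}$ and $\|\alpha_+\|^2\le C\sigma_{k+1}(\sigma_{k+1}+\delta_k^2)$. Writing $d_+=d(y^{k+1})$, we obtain from \eqref{K3} that
\begin{equation}\label{lam}
\lambda_{k+1}^2\le C\sigma_{k+1}\big(d_++\sigma_{k+1}+\delta_k^2\big).
\end{equation}
If $d_+>\sigma_{k+1}+\delta_k^2$, then \eqref{lam} and \eqref{hp} yield $d_+^{2p}\le C\sigma_{k+1}d_+$. In either case, $d_+\le C(\sigma_{k+1}^\gamma+\delta_k^2)$. Dividing \eqref{lam} by $\sigma_{k+1}$ now shows that $\delta_{k+1}\le C(\sigma_{k+1}^\gamma+\delta_k^2)$. Together with \eqref{sig}, this gives
\[
\tau_{k+1}\le C\tau_k^{1+\gamma}.
\]
We also have $e_k\le\tau_k$, $d(y^k)\le\tau_k$ and $\|\eta_k\|\le C\tau_k$. If the starting point is close enough, it follows by induction that $\tau_{k+1}\le\tau_k/2$ and that all iterates lie in $\B_{\ve_2}(\ox,\oy)$. The same estimates give convergence to a point of $\{\ox\}\times\Lambda$ with R-order at least $1+\gamma=2p/(2p-1)$.
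\end{proof}

\section{Failure of Superlinear Convergence for Residual-Based Parameters}\label{sec:fail}

We use two problems with $x\in\R^4$ and the constraint cone $\Sy^2_-\times\Sy^2_-$. Multipliers are written as $Y=(U,V)$. Chains of $2\times2$ conditions are a standard source of H\"older behavior in semidefinite programming; see \cite{st00}. The additional ingredient here is a single quadratic term. Put $\kappa:=1/112$.

\begin{Example}[$p=3$]\label{ex3}
Minimize $\frac12\|x\|^2-x_1$ subject to
\[
\begin{bmatrix}x_1&-x_2/2\\-x_2/2&-x_3\end{bmatrix}\preceq0,\qquad
\begin{bmatrix}x_2+\frac\kappa2x_4^2&x_3/2\\x_3/2&x_4\end{bmatrix}\preceq0.
\]
This is a convex program with a strongly convex objective, and $(-1,-1,1,-1)$ is a Slater point.
\end{Example}

\begin{Example}[$p=4$]\label{ex4}
Minimize $\frac12\|x\|^2-x_1-x_2$ subject to
\[
\begin{bmatrix}x_1&\frac\kappa4x_4^2\\\frac\kappa4x_4^2&-x_3\end{bmatrix}\preceq0,\qquad
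\begin{bmatrix}x_2&x_3/2\\x_3/2&x_4\end{bmatrix}\preceq0.
\]
\end{Example}

In both examples the Lagrangian is
\[
L(x,Y)=\tfrac12\|x\|^2+\sum_{i=1}^3x_ih_i(Y)+x_4V_{22}+\tfrac\kappa2\,\pi(Y)\,x_4^2,
\]
where $h_1=U_{11}-1$, $h_3=V_{12}-U_{22}$, and
\[
h_2=V_{11}-U_{12},\ \ \pi=V_{11}\quad(p=3),\qquad\qquad h_2=V_{11}-1,\ \ \pi=U_{12}\quad(p=4).
\]
The point $\ox=0$ has a unique multiplier $\bar Y$, which is the value at $t=0$ of the curve
\begin{equation}\label{curve}
t\mapsto\left(\begin{bmatrix}1&t\\t&t^2\end{bmatrix},\ \begin{bmatrix}t^{4-p}&t^2\\t^2&t^p\end{bmatrix}\right).
\end{equation}
Since $H=I$, the SOSC holds.

The number $p$ is a multiplier exponent. By projection, it suffices to check this for positive semidefinite $Y$ near $\bar Y$. With $s=s(Y)$ we then have
\[
U_{12}^2\le2U_{22}\le2(|V_{12}|+s),\qquad V_{12}^2\le V_{11}s.
\]
For $p=4$ this gives $\|Y-\bar Y\|\le Cs^{1/4}$. For $p=3$ we also have $V_{11}\le|U_{12}|+s$, which gives $\|Y-\bar Y\|\le Cs^{1/3}$.

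\subsection{One Step of the Method}

Let $(x,Y)$ be the current pair, with $t:=\pi(Y)$ small, and let $t_+:=\pi(Y^+)$. The equation in \eqref{ssqp} reads
\begin{equation}\label{xplus}
x_i^+=-h_i(Y^+)\quad(i=1,2,3),\qquad x_4^+=-\frac{V_{22}^++\kappa x_4(t_+-t)}{1+\kappa t}.
\end{equation}
Substitution shows that $z^+=-\nabla\Theta(Y^+)$, where, with $h=(h_1,h_2,h_3)$ and $t'=\pi(Y')$,
\[
\Theta(Y'):=\frac12\|h(Y')\|^2+\frac{\big(V'_{22}+\kappa x_4(t'-t)\big)^2}{2(1+\kappa t)}+\frac\kappa2x_4^2(t'-t)+\frac\sigma2\|Y'-Y\|^2.
\]
The inclusion in \eqref{ssqp} thus says that $Y^+$ minimizes the strongly convex function $\Theta$ over $\Sy^2_+\times\Sy^2_+$. So the subproblem has exactly one solution, and this solution depends continuously on $(x,Y,\sigma)$. It also follows from \eqref{xplus} that
\begin{equation}\label{product}
\|\nabla_xL(x^+,Y^+)\|=\kappa\,|t_+-t|\,|x_4^+-x_4|.
\end{equation}

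For small $t>0$ and small $v\in\R^3$, let $Y(t,v)$ be the pair determined by
\[
\pi(Y)=t,\qquad h(Y)=v,\qquad U_{22}=U_{12}^2/U_{11},\qquad V_{22}=V_{12}^2/V_{11}.
\]
This is a chart of the manifold of pairs of positive semidefinite matrices of rank one, and $Y(t,0)$ is the curve \eqref{curve}. The derivative $E$ of that curve at zero satisfies $\|E\|^2=6-p$. The normal space to the manifold at $(U,V)$ is spanned, block by block, by $W(U_{12}/U_{11})$ and $W(V_{12}/V_{11})$, where
\[
W(b):=\begin{bmatrix}b^2&-b\\-b&1\end{bmatrix}.
\]
Fix $\iota\in(0,1/4]$. We say that $(x,Y)$ is \emph{at height $t$} if $Y=Y(t,v)$ and
\begin{equation}\label{height}
\|v\|\le t^{2p-2-\iota},\qquad|x_4+t^p|\le t^{p+3/4},\qquad\|(x_1,x_2,x_3)\|\le t^3.
\end{equation}

\begin{Lemma}\label{lem:one}
There is $c_0>0$ such that the following holds for all small $t>0$. Let $(x,Y)$ be at height $t$, and let $t^{2p-2}/32\le\sigma\le t^{2\iota}$. Then $(x^+,Y^+)$ is at height $t_+\in(c_0t,2t)$, with strict inequalities in \eqref{height}. Both blocks of $z^+$ are nonzero, $\|x^+\|=t_+^p(1+O(t))$, and
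\begin{equation}\label{tmap}
(6-p)(t-t_+)=\frac{p\,t_+^{2p-1}}{\sigma}\big(1+O(t)\big)+O(t^3).
\end{equation}
If in addition $\sigma\le t^2$, then
\begin{equation}\label{rmap}
r(x^+,Y^+)=\kappa\,|t-t_+|\big(|t^p-t_+^p|+O(t^{p+3/4})\big)+O(t^{2p-1}).
\end{equation}
The implied constants are uniform.
\end{Lemma}

\begin{proof}
Choose $c_0\in(0,1/2)$ so small that $(1-2c_0)^2+16(2c_0)^{2p}<(1-c_0)^2$. Let $(t_+,v_+)$ minimize $\Theta(Y(t',v'))$ over
\[
\Omega:=\{(t',v')\mid c_0t\le t'\le2t,\ \|v'\|\le t^{5/2}\}.
\]
Put $Y^+:=Y(t_+,v_+)$ and define $x^+$ by \eqref{xplus}. We first estimate this pair and then verify that it solves the subproblem.

On $\Omega$ we have $\sub_tY=E+O(t)$ and $\sub_vY=O(1)$. Hence
\begin{equation}\label{dY}
Y(t',v')-Y=(t'-t)\big(E+O(t)\big)+O(\|v'-v\|),
\end{equation}
and $\|Y(t',v')-Y\|^2=(6-p)(t'-t)^2+O(t^3)$. The third term of $\Theta$ is $O(t^{2p+1})$, and the other terms are nonnegative. Comparison with $(t,v)$, where $\Theta=O(t^{2p})$, gives $v_+=O(t^p)$. Comparison with $(2c_0t,0)$, followed by division by $(6-p)\sigma t^2/2$, gives
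\[
(1-t_+/t)^2\le(1-2c_0)^2+16(2c_0)^{2p}+O(t)<(1-c_0)^2.
\]
So $(t_+,v_+)$ is an interior point of $\Omega$.

Since $v_+=O(t^3)$, the formulas defining the chart give, at $(t_+,v_+)$,
\[
V_{22}=t_+^p(1+O(t)),\qquad\sub_tV_{22}=p\,t_+^{p-1}(1+O(t)),\qquad\sub_vV_{22}=O(t^{p-2}).
\]
Thus $x_4^+=-t_+^p(1+O(t))$. With $\eta=Y^+-Y$, stationarity with respect to $t'$ and $v'$ reads
\begin{align*}
\sigma\la\eta,\sub_tY\ra&=x_4^+\big(\sub_tV_{22}+\kappa x_4\big)-\tfrac\kappa2x_4^2=-p\,t_+^{2p-1}(1+O(t)),\\
v_+&=x_4^+\,\sub_vV_{22}-\sigma(\sub_vY)^*\eta.
\end{align*}
The first equation and \eqref{dY} give \eqref{tmap}, together with
\[
\sigma\|\eta\|\le C\big(t^{2p-1}+\sigma\|v\|+\sigma\|v_+\|\big).
\]
Since $\sigma\le t^{2\iota}$, the second equation then gives $v_+=O(t^{2p-2})$. This proves the strict inequalities in \eqref{height} and the formula for $\|x^+\|$. It also shows that
\begin{equation}\label{seta}
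\sigma\|\eta\|\le C\big(t^{2p-1}+\sigma t^{2p-2-\iota}\big)=o(t^{2p-2}).
\end{equation}

By stationarity, $\nabla\Theta(Y^+)=:(Z^U,Z^V)$ is normal to the manifold. Therefore
\[
Z^U=Z^U_{22}\,W(U^+_{12}/U^+_{11}),\qquad Z^V=Z^V_{22}\,W(b),\qquad b:=V^+_{12}/V^+_{11}=t_+^{p-2}(1+O(t)).
\]
Differentiating $\Theta$ gives, up to errors $O(\sigma\|\eta\|)$,
\[
Z^V_{22}=-x_4^+,\qquad Z^V_{12}=\tfrac12h_3(Y^+),\qquad Z^U_{22}=-h_3(Y^+).
\]
In view of $Z^V_{12}=-bZ^V_{22}$ and \eqref{seta}, we get
\[
Z^V_{22}=t_+^p(1+o(1))>0,\qquad Z^U_{22}=2t_+^{2p-2}(1+o(1))>0.
\]
Both blocks of $\nabla\Theta(Y^+)$ are thus nonzero, positive semidefinite, and orthogonal to the blocks of $Y^+$. So $(x^+,Y^+)$ solves the subproblem.

Finally, let $\sigma\le t^2$. By \eqref{taylor}, \eqref{rab} and \eqref{seta}, the second term of the residual is $O(t^{2p-1})$. Here only the component $\xi_4=O(t^p)$ enters the linearization error of $\Phi$. Combining this with \eqref{product} gives \eqref{rmap}.
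\end{proof}

We also need starting points with a prescribed residual. For $0\le\varsigma\le t^3/2$, let $\mathcal P(t,\varsigma)$ be the pair $(x,Y)$ with
\[
Y=Y\big(t,(0,0,-2t^{2p-2})\big),\qquad x=\big(\varsigma,\ 0,\ 2t^{2p-2},\ -V_{22}/(1+\kappa t)\big).
\]
For small $t$ this pair is at height $t$, and $\|\nabla_xL(x,Y)\|=\varsigma$. The point
\[
z=\big(-2t^{2p-2}W(t),\ x_4W(V_{12}/V_{11})\big)
\]
satisfies $Y\in\sub g(z)$. If $\varsigma=0$, a comparison of entries gives $\Phi(x)-z=O(t^{2p-1})$. By \eqref{rab},
\begin{equation}\label{start}
r(\mathcal P(t,0))=O(t^{2p-1}),\qquad r(\mathcal P(t,\varsigma))\ge\varsigma.
\end{equation}
As $\varsigma$ varies, the residual therefore takes every value between $Ct^{2p-1}$ and $t^3/2$.

\subsection{Sharpness of the Threshold}

\begin{Theorem}\label{thm:linear}
Apply Algorithm~{\rm\ref{alg}} with $\sigma_k=r(x^k,Y^k)$ to Example~{\rm\ref{ex3}}. There is an open set of starting points, with $(0,\bar Y)$ in its closure, from which every subproblem has a unique solution, the iterates converge to $(0,\bar Y)$, and
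\[
\frac{\|Y^{k+1}-\bar Y\|}{\|Y^k-\bar Y\|}\to\frac12,\qquad
\frac{\|x^{k+1}\|}{\|x^k\|}\to\frac18,\qquad
\frac{r_{k+1}}{r_k}\to\frac1{16}.
\]
\end{Theorem}

\begin{proof}
Take $\iota=1/4$. For a pair at height $t$, put $S:=r/t^4$. Let $\varrho(S)\in(0,1)$ be the solution of $S=\varrho^5/(1-\varrho)$, and define
\[
f(S):=\kappa\,\frac{(1-\varrho)(1-\varrho^3)}{\varrho^4}\quad\text{with }\varrho=\varrho(S).
\]
For $S$ near $1/16$, relations \eqref{tmap} and \eqref{rmap} become
\begin{equation}\label{Smap}
t_+/t=\varrho(S)+O(t),\qquad S_+=f(S)+O(t^{3/4}).
\end{equation}
We have $\varrho(1/16)=1/2$ and $f(1/16)=7\kappa=1/16$. Logarithmic differentiation with respect to $\varrho$ at $\varrho=1/2$ gives
\[
f'(1/16)=-\frac{1+3/7+4}{5+1}=-\frac{19}{21}.
\]
Choose a small closed interval $I$ centered at $1/16$ on which $\varrho\le2/3$ and $|f'|\le20/21$. If $t$ is small and $S\in I$, then \eqref{Smap} shows that $t_+\le3t/4$ and that $S_+$ lies in the interior of $I$. By induction, the iterates issuing from such a pair have heights $t_k\to0$ and satisfy
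\[
\big|S_{k+1}-\tfrac1{16}\big|\le\tfrac{20}{21}\big|S_k-\tfrac1{16}\big|+Ct_k^{3/4}.
\]
Hence $S_k\to1/16$ and $t_{k+1}/t_k\to1/2$. The three limits follow, since $\|Y^k-\bar Y\|/t_k\to\sqrt3$, $\|x^k\|/t_k^3\to1$ and $r_k=S_kt_k^4$.

By \eqref{start}, for every small $t$ some starting point $\mathcal P(t,\varsigma)$ has $S=1/16$. Perturb it slightly in any direction of the primal-dual space. By continuity, the blocks of the first multiplier $Y^1$ and of the corresponding point $z^+$ remain nonzero. Complementarity then forces both blocks of $Y^1$ to have rank one. The strict inequalities in \eqref{height} and the inclusion $S_1\in I$ persist. The preceding argument therefore applies from $k=1$ on, for all starting points in a neighborhood of $\mathcal P(t,\varsigma)$. The union of these neighborhoods is the required open set.
\end{proof}

\subsection{Other Powers of the Residual}

One might try to avoid this behavior by changing the power of the residual. The next result shows that this cannot work.

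\begin{Theorem}\label{thm:power}
Let $\sigma_k=\chi\,r_k^\theta$ with $\chi,\theta>0$.
\begin{enumerate}[label={\rm(\alph*)},itemsep=1pt]
\item Let $\theta<6/5$. In Example~{\rm\ref{ex4}} there are starting points arbitrarily close to $(0,\bar Y)$ from which Algorithm~{\rm\ref{alg}} converges sublinearly: the ratios of consecutive primal errors and of consecutive dual errors tend to $1$. For $\theta=1$ they can be chosen so that $\|Y^k-\bar Y\|\asymp k^{-3}$ and $\|x^k\|\asymp k^{-12}$.
\item Let $\theta>8/7$. Add the constraint $\frac12x_4^2=0$ to Example~{\rm\ref{ex4}}, with reference multiplier zero. The SOSC still holds. There is a fixed neighborhood of the KKT pair such that, for some starting points arbitrarily close to this pair, the first subproblem has no solution in that neighborhood.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) It suffices to find iterates at heights $t_k\to0$ with $t_{k+1}/t_k\to1$, because $\|Y^k-\bar Y\|/t_k\to\sqrt2$ and $\|x^k\|/t_k^4\to1$.

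Suppose first that $\theta<6/7$, and take $\iota=\theta/4$. At a small height $t$ we have $e\ge t^4/2$ and $d(Y)+r\le Ct$. So \eqref{resb} gives $ct^7\le r\le Ct$, and hence $ct^{7\theta}\le\sigma\le Ct^\theta$. Lemma~\ref{lem:one} applies and yields
\[
|t_+/t-1|\le C\big(t^{6-7\theta}+t^2\big).
\]
Start at $\mathcal P(t,0)$ with $t$ small. By Theorem~\ref{thm:conv}, the iterates stay close to $(0,\bar Y)$ and converge to it. The lemma therefore applies at every step, and $t_{k+1}/t_k\to1$.

Now let $6/7\le\theta<6/5$, take $\iota=1/4$, and put
\[
a:=\frac{6-5\theta}{1+2\theta}\in\Big(0,\frac{12}{19}\Big],\qquad\text{so that}\qquad\theta(5+2a)=6-a.
\]
For a pair at height $t$, let $\ell:=\log(\sigma/t^{6-a})$. Since $0<a<3/4$, relations \eqref{tmap} and \eqref{rmap} give, as $t\to0$ and uniformly for bounded $\ell$,
\begin{equation}\label{sub}
1-t_+/t=2\exp(-\ell)\,t^a(1+o(1)),\qquad r_+=16\kappa\exp(-2\ell)\,t^{5+2a}(1+o(1)).
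\end{equation}
It follows that
\[
\ell_+=-2\theta\ell+\log\big(\chi(16\kappa)^\theta\big)+o(1).
\]
Since $2\theta>1$, we can fix $M$ such that, for all small $t$, $\ell=M$ implies $\ell_+<-M$ and $\ell=-M$ implies $\ell_+>M$.

Fix a small $t_0$ and consider the starting points $\mathcal P(t_0,\varsigma)$. By \eqref{start} and $3<5+2a<7$, there is a closed interval $I_0$ of values of $\varsigma$ on which $|\ell_0|\le M$, with the values $-M$ and $M$ taken at its endpoints. Suppose that nested intervals $I_0\supset\dots\supset I_k$ have this property for $\ell_0,\dots,\ell_k$, respectively. On $I_k$ the heights decrease up to the index $k+1$, by \eqref{sub}. The function $\ell_{k+1}$ is continuous on $I_k$, and its endpoint values lie on opposite sides of $[-M,M]$. So a subinterval $I_{k+1}$ has the same property for $\ell_{k+1}$.

For $\varsigma\in\bigcap_kI_k$ we have $|\ell_k|\le M$ for all $k$. Then $t_k-t_{k+1}\asymp t_k^{1+a}$ by \eqref{sub}. Hence $t_{k+1}^{-a}-t_k^{-a}\asymp1$, so $t_k\asymp k^{-1/a}$ and $t_{k+1}/t_k\to1$. For $\theta=1$ we have $a=1/3$.

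(b) The Hessian $H$ is still the identity. Start at $\mathcal P(t,0)$ with the new multiplier $\zeta=0$. Then $e\asymp|x_4|\asymp t^4$ and $r=O(t^7)$, so $\sigma=o(t^8)$. If the assertion were false, there would be a sequence $t\to0$ along which solutions of the first subproblem tend to the reference KKT pair. For these solutions, \eqref{F} with $\nu=(\bar Y,0)$ gives $e_+=o(t^4)$. On the other hand, the linearized equality constraint is $x_4x_4^+-\frac12x_4^2=\sigma\zeta^+$. It gives $x_4^+=\frac12x_4+o(t^4)$, a contradiction.
\end{proof}

\begin{Remark}
The theorem in \cite{hs26} allows any parameter comparable to $\|x-\ox\|+d(y)$. In Example~\ref{ex4}, such a parameter satisfies $\sigma\ge cr$, and $\sigma\asymp t$ at height $t$. The first argument in part (a) then gives sublinear convergence. So that theorem fails for NSDPs with this choice as well. Since $\Sy^2_+$ is isometric to a second-order cone, all the examples are also second-order cone programs.
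\end{Remark}

\section{Concluding Remarks}

For data with locally Lipschitz second derivatives, the reduction lemma can be replaced by (G1), (G2) and a H\"older error bound for the multiplier set. All three are automatic for NSDPs. The SOSC then gives local convergence of the classical sSQP method. It guarantees a superlinear rate on the class of problems with multiplier exponent $p$ exactly when $p<3$, and the step rule \eqref{steprule} removes this restriction.

Some questions remain. For $p>1$ our rates are R-rates, and we have not shown that the orders $\omega_p$ and $2p/(2p-1)$ are optimal. The constant $\Gamma$ in Proposition~\ref{prop:growth} depends very badly on $m$, and we do not know whether any such dependence is necessary; Theorem~\ref{thm:step} does not use it. It would also be useful to combine the step rule with a globalization such as that of \cite{yo22}.

\begin{thebibliography}{99}\small

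\bibitem{bdfl} C. Bao, C. Ding, F. Feng and J. Li, Stratification for nonlinear semidefinite programming, arXiv:2601.08362 (2026).

\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{bs00} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{es61} P. Erd\H{o}s and G. Szekeres, On some extremum problems in elementary geometry, \emph{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.} 3--4 (1960/61), 53--62.

\bibitem{fdl} F. Feng, C. Ding and X. Li, A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity, arXiv:2402.13814 (2024).

\bibitem{fs10} D. Fern\'andez and M. Solodov, Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems, \emph{Math. Program.} 125 (2010), 47--73.

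\bibitem{fi02} A. Fischer, Local behavior of an iterative framework for generalized equations with nonisolated solutions, \emph{Math. Program.} 94 (2002), 91--124.

\bibitem{ha99} W. W. Hager, Stabilized sequential quadratic programming, \emph{Comput. Optim. Appl.} 12 (1999), 253--273.

\bibitem{hs23} N. T. V. Hang and E. Sarabi, Convergence of augmented Lagrangian methods for composite optimization problems, arXiv preprint (2023).

\bibitem{hs26} N. T. V. Hang and E. Sarabi, Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems, arXiv:2610.13741 (2026).

\bibitem{lw26} C.-p. Lee and S. J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470 (2026).

\bibitem{lu84} F. J. Luque, Asymptotic convergence analysis of the proximal point algorithm, \emph{SIAM J. Control Optim.} 22 (1984), 277--293.

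\bibitem{mms21} A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, Parabolic regularity in geometric variational analysis, \emph{Trans. Amer. Math. Soc.} 374 (2021), 1711--1763.

\bibitem{ro81} S. M. Robinson, Some continuity properties of polyhedral multifunctions, \emph{Math. Program. Stud.} 14 (1981), 206--214.

\bibitem{rw} R. T. Rockafellar and R. J-B Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{sa22} M. E. Sarabi, Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization, \emph{Set-Valued Var. Anal.} 30 (2022), 1--37.

\bibitem{sh03} A. Shapiro, On a class of nonsmooth composite functions, \emph{Math. Oper. Res.} 28 (2003), 677--692.

\bibitem{st00} J. F. Sturm, Error bounds for linear matrix inequalities, \emph{SIAM J. Optim.} 10 (2000), 1228--1248.

\bibitem{w98} S. J. Wright, Superlinear convergence of a stabilized SQP method to a degenerate solution, \emph{Comput. Optim. Appl.} 11 (1998), 253--275.

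\bibitem{is12} A. F. Izmailov and M. V. Solodov, Stabilized SQP revisited, \emph{Math. Program.} 133 (2012), 93--120.

\bibitem{wwh} Y. Wu, Y. Wang and Y. Hu, On primal superlinear convergence of stabilized sequential quadratic programming, arXiv:2611.36313 (2026).

\bibitem{ya22} Y. Yamakawa, Superlinear and quadratic convergence of a stabilized sequential quadratic semidefinite programming method for nonlinear semidefinite programming problems, arXiv:2210.17169 (2022).

\bibitem{yo22} Y. Yamakawa and T. Okuno, A stabilized sequential quadratic semidefinite programming method for degenerate nonlinear semidefinite programs, \emph{Comput. Optim. Appl.} 83 (2022), 1027--1064.

\end{thebibliography}
\end{document}
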